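# A Sharp Sample Threshold for Smoothed Mutual Information on Uniform Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many samples Laplace-smoothed mutual information (SMI) needs, with the best possible pseudocount, to rank the true parents of a target first. Consider $d$ independent uniform binary features and a balanced binary target whose conditional probabilities lie in $[1/4,3/4]$. The target has at most $k$ parents, each contributing at least $\gamma$ nats. For a pseudocount fixed before seeing the data, we show that the worst-case sample size is
$$(1+o(1))\,\frac{\ln 3}{16}\cdot\frac{2^k\ln d}{\gamma^2}$$
as $\gamma\to0$ and $k,d\to\infty$. Fixing a separate pseudocount for every candidate set still requires $\Omega(2^k/\gamma^2)$ samples. A score that subtracts its null expectation, given $k$ and $\gamma$, needs only $O(k^2\,2^{k/2}\ln d/\gamma)$. Up to factors polynomial in $k$ and $\ln d$, smoothing therefore squares the sample size in this model. We also construct models with non-uniform features in which even a pseudocount chosen in hindsight fails.

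**KEYWORDS:** dependency discovery, smoothed mutual information, sample complexity, lower bounds

## 1 INTRODUCTION

Finding the features on which a target depends requires comparing feature sets of very different domain sizes. Empirical mutual information is unsuitable for this, because it never decreases when a feature is added. Nguyen et al. [8] and Mandros et al. [7] correct it by subtracting a term computed under independence. Pennerath, Mandros and Vreeken [11] instead add a pseudocount $\alpha$ to every cell of the contingency table. They show that the resulting **smoothed mutual information** (SMI) permits fast branch-and-bound search. In their experiments it selects few irrelevant features, although it needs more samples for large parent sets. This leaves open how large that cost is, and whether a better pseudocount would remove it.

Earlier work does not settle these questions. SMI is consistent for each fixed feature set [11], but this does not identify its maximizer, since all supersets of the parent set have the same true score. The later comparison of Parciak et al. [9] evaluates dependency measures experimentally. For Bayesian networks, Silander et al. [12] observed that the learned structure is sensitive to the prior weight. Closest to our work is that of Steck [13], who showed that mixing skewed data with a uniform prior creates dependence. He also approximated the best prior weight by balancing the first-order loss from smoothing against the number of parameters. We use both ideas. For noiseless labels, Beretta et al. [1] showed that the optimal sample size for selecting $k$ binary features grows essentially as $2^{k/2}$. We know of no earlier sample complexity bound, upper or lower, for maximizing SMI.

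Our contributions, all for binary data, are the following. We (1) determine the worst-case sample complexity of optimally tuned SMI for uniform features and a balanced noisy target, including its asymptotic leading constant, (2) show that set-dependent pseudocounts fixed in advance save at most a factor $O(\ln d)$ in that setting, (3) construct non-uniform models in which tuning $\alpha$ on the data fails as well, and (4) compare these bounds with a subtractive score that is given $k$, $\gamma$ and the feature marginals.

The proofs are in the appendix.

## 2 SMOOTHED INFORMATION

### 2.1 Notation and basic notions

The features $X_1,\dots,X_d$ and the target $Y$ take values in $\{-1,1\}$. We observe $n$ iid rows, and logarithms are natural. For $T\subseteq[d]$, a *cell* is a value $x$ of $X_T$. It contains $n_x$ rows, whose labels sum to $D_x$. Given $\alpha\ge0$, put
$$N=2^{|T|},\quad \lambda=\frac nN,\quad m_x=n_x+2\alpha,\quad M=n+2\alpha N,\quad t=\frac nM=\frac{\lambda}{\lambda+2\alpha}.$$
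Thus $t$ is the share of real counts in the smoothed table. Terms with $m_x=0$ are omitted from sums.

We use the functions
$$\varphi(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\qquad \beta(u)=u\varphi'(u)-\varphi(u)=-\tfrac12\ln(1-u^2).$$
The Kullback–Leibler divergence between random signs with means $u$ and $w$ is $K(u,w)=\varphi(u)-\varphi(w)-\varphi'(w)(u-w)$. Pinsker's inequality, the $\chi^2$ bound and $\varphi''(u)=1/(1-u^2)$ give
$$\frac{(u-w)^2}2\le K(u,w)\le\frac{(u-w)^2}{1-w^2},\qquad K(tu,tw)\le t^2K(u,w).\tag{1}$$
For $|u|\le1/2$, the power series of $\varphi$ and $\beta$ give
$$\varphi(u)\le\beta(u)\le\tfrac43\varphi(u),\qquad \varphi(u)+\beta(u)\le\kappa:=\tfrac14\ln3 .\tag{2}$$

We write $F_\alpha(T)$ for the SMI $\tilde{\mathrm I}^{(\alpha)}(X_T;Y)$ of [11], that is, the mutual information of the table with counts $n_{x,y}+\alpha$. If $\bar y$ is the mean label, then
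$$F_\alpha(T)=J_\alpha(T)-\varphi(t\bar y),\qquad J_\alpha(T)=\frac1M\sum_x m_x\,\varphi\!\left(\frac{D_x}{m_x}\right).\tag{3}$$

### 2.2 Problem statement

As in the synthetic experiments of [11], we take the features to be independent. A **$(k,\gamma)$-model** is such a distribution in which $f(x)=\mathbb E[Y\mid X=x]$ satisfies $|f|\le1/2$ and depends only on a parent set $S$ with
$$1\le|S|\le k,\qquad \mathrm I(X_j;Y\mid X_{S\setminus\{j\}})\ge\gamma\quad\text{for all }j\in S .$$
The model is **balanced** if $\mathbb EY=0$, and **uniform** if in addition every feature is uniform. In a uniform model, the prior behind Laplace smoothing has the correct marginals. A score **recovers** $S$ if $S$ is its unique maximizer.

**Problem 1.** *Given $d$, $k$ and $\gamma$, for which $n$ is there a pseudocount with which SMI recovers $S$ with high probability in every uniform $(k,\gamma)$-model?*

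The pseudocount may depend on $n$, $d$, $k$ and $\gamma$.

### 2.3 Overfitting and underfitting

Two uniform models determine the answer. Both have the form
$$f(x)=x_1(\mu+\eta\,x_2\cdots x_k),$$
where $k\ge2$ and $\gamma$ is small.

- In the **weak model**, $\eta=0$ and $\mu>0$ solves $\varphi(\mu)=\gamma$. The parent set is $\{1\}$.
- In the **strong model**, $\mu+\eta=1/2$, and $\eta=\Theta(\sqrt\gamma)$ solves $\frac12K(\mu+\eta,\mu)+\frac12K(\mu-\eta,\mu)=\gamma$. The parent set is $[k]$. The first parent is highly informative, and each of the others contributes exactly $\gamma$.

Informally, the difficulty is that smoothing penalizes a set in proportion to the information it already carries.

In the weak model, the best irrelevant feature gains about $\ln d/n$ by chance, as in risk inflation for regression [5]. Smoothing charges only about $8\alpha\gamma/n$ for adding it, so $\alpha$ must exceed $\ln d/(8\gamma)$.

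In the strong model, extending $\{1\}$ to $[k]$ gains $\gamma$, while smoothing charges about $2\alpha(2^k-2)\kappa/n$. Each of the two requirements thus contributes a factor $1/\gamma$ to the sample size.

## 3 SAMPLE COMPLEXITY

### 3.1 A single pseudocount

Define
$$\alpha^*=\frac{\ln d}{8\gamma},\qquad n^*=\frac{\ln3}{16}\cdot\frac{2^k\ln d}{\gamma^2}.$$

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $\gamma_0>0$ and $d_0$ such that the following holds for $\gamma\le\gamma_0$, $d\ge d_0$ and $2\le k\le d$.*

*(a) If $\alpha\le(1-\varepsilon)\alpha^*$, then for every $n$, SMI recovers $S$ in the weak model with probability at most $\varepsilon$.*

*(b) If $n\le(1-\varepsilon)(1-2^{1-k})\,n^*$, then for every $\alpha\ge0$, SMI recovers $S$ with probability at most $\varepsilon$ in the weak model or in the strong model.*

*(c) If $n\ge(1+\varepsilon)n^*$ and $\alpha=(1+\varepsilon/2)\alpha^*$, then SMI recovers $S$ with probability at least $1-\varepsilon$ in every uniform $(k,\gamma)$-model.*

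The proof is in Appendices 6.2 and 6.3. The thresholds in (b) and (c) agree as $k$ grows. Part (c) holds for the search over all $2^d$ sets, whereas all our lower bounds also hold when the search is limited to $k$ features.

By (a), no constant pseudocount is reliable for weak dependencies among many features, however much data is available.

### 3.2 Set-dependent pseudocounts

One might blame the total prior weight $2\alpha N$, which doubles with each feature. A natural repair is to score $T$ by $F_{\alpha_T}(T)$, for example with $\alpha_T$ proportional to $1/N$. No such repair saves more than a factor $O(\ln d)$.

**Theorem 3.2.** *There are constants $c,\gamma_0>0$ and $k_0$ with the following property. Let $k_0\le k\le d$, $\gamma\le\gamma_0$ and $n\le c\,2^k/\gamma^2$. For every family $(\alpha_T)_{T\subseteq[d]}$ of nonnegative pseudocounts fixed before seeing the data, there is a uniform $(k,\gamma)$-model in which $S$ is recovered with probability less than $2/3$.*

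The proof, in Appendix 6.4, also covers sparse tables with $n<2^k$.

### 3.3 Pseudocounts chosen in hindsight

Another repair is to tune a single $\alpha$ on the data. The next two theorems hold for all $\alpha$ simultaneously, so they apply even to a tuning rule that knows $S$. Both use non-uniform features.

**Theorem 3.3.** *There are constants $c>0$, $k_0$ and $r$ with the following property. Let $k\ge k_0$, $d\ge2k$ and $2^k\le n\le c\,2^k/\gamma$. There is a balanced $(k,\gamma)$-model, with $r$ features of mean $1/2$ and all others uniform, in which the following has probability at least $0.9$: for every $\alpha\ge0$, some set of at most $k$ features, disjoint from $S$, has higher SMI than $S$.*

For an unbalanced target, the effect identified by Steck [13] can make the failure permanent.

**Theorem 3.4.** *Let $X_1,X_2,X_3$ be independent with means $1/4$, $1/2$ and $0$. Let $f(x)=1/4+\theta(x_1-1/4)$ for a sufficiently small fixed $\theta>0$. With probability tending to one as $n\to\infty$, there is no $\alpha\ge0$ for which SMI recovers $S=\{1\}$, even among sets of at most two features.*

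The proofs are in Appendices 6.5 and 6.6.

## 4 COMPARISON WITH SUBTRACTION

These costs come from the score, since the task itself can be solved with fewer samples. Let $p(x)$ be the probability of cell $x$, and define
$$Q(T)=\frac1{n(n-1)}\sum_x\frac{D_x^2-n_x}{p(x)}-\frac{\gamma|T|}{4k}.$$
The subtracted term $n_x$ is the expectation of $D_x^2$ for independent fair labels. Such statistics are standard in distribution testing [2] and variable selection [3], and we use this one only as a benchmark.

**Theorem 4.1.** *Consider a $(k,\gamma)$-model with $d\ge2$ and known feature marginals, in which every cell of every set of at most $k$ features has probability at least $1/\Lambda$. If $n\ge Ck^2\sqrt\Lambda\,\ln d/\gamma$ for an absolute constant $C$, then $Q$ recovers $S$ among sets of at most $k$ features with probability at least $1-1/d$.*

The proof is in Appendix 6.7. Uniform models have $\Lambda=2^k$, and the model of Theorem 3.3 has $\Lambda=O(2^k)$.

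| Models | Choice of pseudocount | SMI | Score $Q$ |
|---|---|---|---|
| Uniform | One, in advance | $\Theta(2^k\ln d/\gamma^2)$ | $O(k^22^{k/2}\ln d/\gamma)$ |
| Uniform | One per set, in advance | $\Omega(2^k/\gamma^2)$ | $O(k^22^{k/2}\ln d/\gamma)$ |
| Theorem 3.3 | One, in hindsight | $\Omega(2^k/\gamma)$ | $O(k^22^{k/2}\ln d/\gamma)$ |
| Theorem 3.4 | One, in hindsight | Infinite | Finite |

**Table 1: Worst-case sample size beyond which recovery always has probability at least $2/3$, for small $\gamma$ and under the assumptions of the respective theorems.**

## 5 CONCLUSION

We determined how far tuning the pseudocount in advance can improve SMI as a score for exact parent recovery. In uniform binary models it needs about the square of the sample size that suffices for a subtractive score. Adapting the pseudocount to the candidate set does not change this.

These are worst-case statements about weak contributions. They do not contradict the experiments of [11], which use ten features and fairly strong dependencies, and they do not concern running time. They also leave open smoothing rules that adapt to each observed table separately, such as the Good–Turing smoothing suggested in [11].

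## 6 APPENDIX

The letters $c,C$ denote positive constants that may change between occurrences. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant.

### 6.1 Auxiliary properties

**Property 1.** *Let the features in $T$ be uniform, and let a label have conditional mean $g(x)\in[-1/2,1/2]$ in cell $x$. Put*
$$V=\frac1M\sum_xm_x\Big(\frac{D_x}{m_x}-t\,g(x)\Big)^2,\qquad v=\frac t{1+\lambda+2\alpha}.$$

*(i) $\mathbb EV\le7t^2/\lambda$.*

*(ii) $V\ge cv$ outside an event of probability $O(1/n+1/N)$. If $g=0$, this event can be chosen independently of $\alpha$.*

*Proof.* (i) Since $2\alpha t=\lambda(1-t)$,
$$D_x-tg(x)m_x=(D_x-g(x)n_x)+g(x)(1-t)(n_x-\lambda).$$
Square this, divide by $m_x$ and take expectations. The cross term vanishes. The first square contributes at most $\mathbb E[n_x/m_x]\le t$, by concavity.

The second square vanishes if $\alpha=0$, so let $\alpha>0$. On the event $n_x\ge\lambda/2$ we have $m_x\ge(\lambda+2\alpha)/2$, and the contribution is at most $2t$. The complementary event has probability at most $4/\lambda$, and on it the term is at most $(1-t)^2\lambda^2/(2\alpha)\le\lambda t$. Each cell thus contributes at most $7t$, and $N/M=t/\lambda$.

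(ii) Put $B=2(1+\lambda)$ and $w_x=\min(n_x,B)$, so that $n_x/m_x\ge w_x/(B+2\alpha)$. The cell of a given row has expected size at most $1+\lambda$, so Markov's inequality gives $\mathbb E\sum_xw_x\ge n/2$. Changing one row changes this sum by at most one. Its variance is therefore at most $n$, and $\sum_xw_x\ge n/4$ except with probability $16/n$.

Now condition on the counts, which makes the $D_x$ independent. For every real $a$, we have $\mathbb E(D_x-a)^2\ge3n_x/4$ and $\mathbb E(D_x-a)^4\lesssim(\mathbb E(D_x-a)^2)^2$. Let $\xi_x$ indicate that $(D_x-tg(x)m_x)^2\ge3n_x/8$. By the Paley–Zygmund inequality, $\mathbb E\xi_x\ge p_0$ for an absolute $p_0>0$.

The sum $\sum_xw_x\xi_x$ has mean at least $p_0n/4$ and variance at most $Bn$. It is thus at least $p_0n/8$, except with probability $O(B/n)=O(1/n+1/N)$. This gives $V\ge cv$. If $g=0$, neither $w_x$ nor $\xi_x$ depends on $\alpha$. □

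Directly from the definitions,
$$t^2\le(1+\lambda)v,\qquad t^2/n\le(1/n+1/N)\,v,\qquad\min(t,t^2/\lambda)\le2v.\tag{4}$$

In the weak and strong models, consider the label $Z=YX_1$, with sample mean $\bar z$. Let $R(T)\ge0$ be the SMI between $X_T$ and $Z$. If $1\in T$, replacing $Y$ by $Z$ only changes the signs of the $D_x$. Since $\varphi$ is even, (3) gives
$$F_\alpha(T)=\varphi(t\bar z)-\varphi(t\bar y)+R(T).\tag{5}$$

**Property 2.** *In either model, let $V$ be defined for the label $Z$ and the set in question.*

*(i) $R(\{1\})\le\frac43V$ and $R([k])\le t$.*

*(ii) For every $\delta>0$ and sufficiently small $\gamma$, $R([k])\le(1+\delta)t^2\gamma+C_\delta V$.*

*(iii) In the weak model, $R([k])\ge\frac12\big(V-t^2(\bar z-\mu)^2\big)$.*

*Proof.* Let $u_x=D_x/m_x$ for the label $Z$. The mean of these values under the weights $m_x/M$ is $t\bar z$. Hence
$$R(T)=\frac1M\sum_xm_xK(u_x,t\bar z)\le\frac1M\sum_xm_xK(u_x,t\mu).$$
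Together with (1), this gives (iii) and the first part of (i). The second part of (i) follows from (3) and $m_x\varphi(u_x)\le D_x^2/m_x\le n_x$.

For (ii), put $w=tg(x)=t(\mu\pm\eta)$. By (1) and the inequality of arithmetic and geometric means,
$$\begin{aligned}K(u,t\mu)&=K(w,t\mu)+(\varphi'(w)-\varphi'(t\mu))(u-w)+K(u,w)\\&\le(1+\delta/2)K(w,t\mu)+C_\delta(u-w)^2 .\end{aligned}$$
Finally, $K(w,t\mu)\le t^2K(\mu\pm\eta,\mu)\le(1+o(1))t^2\gamma$ as $\gamma\to0$. □

We also use Fano's inequality [4]. Consider the $d$ versions of the weak model obtained by varying the parent. Each has divergence $\gamma$ from the uniform distribution on $(X,Y)$. For any procedure, the recovery probability averaged over these versions is therefore at most
$$(n\gamma+\ln2)/\ln d.\tag{6}$$

### 6.2 Proof of Theorem 3.1 (a) and (b)

Here and in Appendix 6.3, let $\delta=\varepsilon/40$, and allow constants to depend on $\varepsilon$. The expressions $o(1)$ and "with high probability" refer to $\gamma\to0$ and $d\to\infty$, uniformly in the other parameters. Write $t_j=n/(n+2\alpha2^j)$.

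If $n\le\delta\ln d/\gamma$, then (6) and symmetry bound the recovery probability in the weak model by $2\delta$. So assume $n>\delta\ln d/\gamma$. Then $n\gamma\to\infty$ and $\ln d=o(n)$.

**Case 1: $\alpha\le(1-\delta)\alpha^*$.** We show that in the weak model, with high probability, some pair $\{1,j\}$ beats $\{1\}$.

For $a\ge0$, put $H(a)=J_a(\{1\})$, $\tau(a)=n/(n+4a)$ and $u_\pm(a)=D_\pm/(n_\pm+2a)$. Since $n\mu^2\to\infty$, with high probability $u_\pm(a)=\pm(1+o(1))\tau(a)\mu$, uniformly in $a$. Both $\varphi(u_\pm)$ and $\beta(u_\pm)$ then equal $(1+o(1))\tau^2\gamma$.

The derivative of $m\mapsto m\varphi(D/m)$ is $-\beta(D/m)$, so
$$H'(a)=-\frac{4H(a)+2\beta(u_+)+2\beta(u_-)}{n+4a}=(1+o(1))\,\gamma\,(\tau^2)'(a).$$
Integrating, and using $t_1^2/t_2^2-1\le8\alpha/n$, we obtain
$$H(\alpha)-H(2\alpha)\le(1-\delta+o(1))\,t_2^2\,\frac{\ln d}n.\tag{7}$$

Summing the smoothed table of $\{1,j\}$ over $x_j$ gives the table of $\{1\}$ with pseudocount $2\alpha$. Write $\bar u_\pm=u_\pm(2\alpha)$ and $M=n+8\alpha$. By (1) and Cauchy–Schwarz,
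$$J_\alpha(\{1,j\})-H(2\alpha)=\frac1M\sum_xm_xK\Big(\frac{D_x}{m_x},\bar u_{x_1}\Big)\ge\frac{W_j^2}{2M^2},$$
where
$$W_j=\sum_xx_j(D_x-m_x\bar u_{x_1})=\sum_{i=1}^nX_{ij}Y_i-\sum_{i=1}^nX_{ij}\bar u_{X_{i1}}.$$
The pseudocounts cancel in the last equality.

Condition on the columns $X_1$ and $Y$. For $j\ge2$, the first sums on the right are independent simple random walks. By Stirling's formula, such a walk exceeds $z\sqrt n$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(\sqrt n)$. Their maximum is thus at least $(1-o(1))\sqrt{2n\ln d}$ with high probability. Since $\bar u_\pm=o(1)$, Hoeffding's inequality shows that all the second sums are $o(\sqrt{n\ln d})$ with high probability.

Hence, for some $j$,
$$J_\alpha(\{1,j\})-H(2\alpha)\ge(1-o(1))\,t_2^2\,\frac{\ln d}n .$$
With (7) and $\varphi(t_2\bar y)\le\varphi(t_1\bar y)$, this gives $F_\alpha(\{1,j\})>F_\alpha(\{1\})$. This proves (a), and proves (b) for these $\alpha$.

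**Case 2: $\alpha>(1-\delta)\alpha^*$.** Take the strong model. Put $N=2^k$, $t=t_k$ and
$$\rho=\frac{t_1}t-1=\frac{2\alpha(N-2)}{n+4\alpha}.$$
By Properties 1 and 2 and Markov's inequality, with probability at least $1-2\delta$,
$$R([k])\le t^2\big((1+\delta)\gamma+C/\lambda\big),\qquad\bar y^2\le C/n,\qquad\bar z=\tfrac12+o(1).$$
Suppose that recovery occurs together with this event. Then (5) gives $\varphi(t_1\bar z)-\varphi(t\bar z)\le R([k])+t_1^2\bar y^2$. Using $\varphi''\ge1$ and dividing by $t^2$, we get
$$\rho\,\frac{\bar z\varphi'(t\bar z)}t+\frac{\rho^2\bar z^2}2\le(1+\delta)\gamma+\frac C\lambda+\frac{2C(1+\rho^2)}n .$$
As $n\to\infty$, the term in $\rho^2$ on the left absorbs the one on the right. Moreover, $\rho\lambda\ge\alpha n/(n+4\alpha)\to\infty$, so $1/n\le1/\lambda=o(\rho)$. Therefore
$$\rho\Big(\frac{\bar z\varphi'(t\bar z)}t-o(1)\Big)\le(1+\delta)\gamma.$$

The fraction is at least $\bar z^2$, so $\rho=O(\gamma)$. Since $\rho=(N/2-1)(1-t_1)\ge1-t_1$, both $t_1$ and $t$ tend to one. The fraction then tends to $\kappa$, and $\rho=(1+o(1))\,2\alpha(N-2)/n$. It follows that
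$$n\ge(1-o(1))\frac{2\alpha(N-2)\kappa}{(1+\delta)\gamma}\ge(1-3\delta)(1-2^{1-k})\,n^*,$$
contrary to the assumption of (b). Recovery thus has probability at most $2\delta$. □

### 6.3 Proof of Theorem 3.1 (c)

Fix a uniform model. Put $f_T=\mathbb E[Y\mid X_T]=f_{T\cap S}$, and define
$$I_T=\mathbb E\varphi(f_T)=\mathrm I(X_T;Y),\qquad I=I_S,\qquad b=\mathbb E\beta(f),\qquad A_T=2\alpha2^{|T|}.$$
By (2), $\gamma\le I\le b\le4I/3$ and $I+b\le\kappa$. The choices of $\alpha$ and $n$ give
$$A_T\gamma=(1+\varepsilon/2)\,2^{|T|}\frac{\ln d}4,\qquad\kappa A_S\le(1-\varepsilon/4)\,n\gamma.\tag{8}$$

**Deterministic bounds.** Define
$$L_T=\sum_{i=1}^n\ln(1+Y_if_T(X_{i,T})),\quad G_T=\sum_{x:\,n_x>0}n_xK\Big(\frac{D_x}{n_x},f_T(x)\Big),\quad b_T=2^{-|T|}\sum_x\beta\Big(\frac{D_x}{m_x}\Big).$$
For $|w|<1$ we have the identity
$$m\varphi(D/m)=\tfrac{m+D}2\ln(1+w)+\tfrac{m-D}2\ln(1-w)+mK(D/m,w).$$
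Taking $m=m_x$ and $w=f(x)$, and dropping the last term, gives
$$(n+A_S)J_\alpha(S)\ge L_S-A_Sb.\tag{9}$$
Taking $m=n_x$ and $w=f_T(x)$ gives $nJ_0(T)=L_T+G_T$. Since $m\mapsto m\varphi(D/m)$ is convex, its tangent at $m_x$ then yields
$$(n+A_T)J_\alpha(T)\le L_T+G_T-A_Tb_T.\tag{10}$$

**Three events.** Each of the following holds with high probability.

*(E1) We have $n\bar y^2\le\delta\ln d$, $|L_S-nI|\le\delta nI$, and $L_S-L_U\ge(1-\delta)n\gamma$ for all $U\subsetneq S$.*

The first claim follows from Markov's inequality. The summands of $L_S-L_U$ are bounded and have mean $I-I_U\ge\gamma$. Their second moment is at most $4\mathbb E(f-f_U)^2\le8(I-I_U)$. By Bernstein's inequality, a relative deviation above $\delta$ has probability at most $2e^{-cn\gamma}$. A union bound over the fewer than $2^k$ sets $U$ suffices, since $n\gamma\ge c2^k\ln d/\gamma$. The case $U=\emptyset$ gives the bound on $L_S$.

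*(E2) For every nonempty $T\ne S$, we have $G_T\le\big((1+3\delta)j+\delta2^{|T|}\big)\ln d$, where $j=|T\setminus S|$ if $T\supsetneq S$, and $j=|T|$ otherwise.*

Given the counts, the terms of $G_T$ are independent. By Chernoff's bound, each exceeds $u$ with probability at most $2e^{-u}$. Hence $\mathbb Ee^{G_T/(1+\delta)}\le C^{2^{|T|}}$, and
$$\Pr\big[G_T>C2^{|T|}+(1+\delta)^2j\ln d\big]\le d^{-(1+\delta)j}.$$
At most $2d^j$ sets have a given value $j\ge1$, and $C\le\delta\ln d$ for large $d$. A union bound gives the claim.

*(E3) For every $T\supsetneq S$ with $|T\setminus S|\le3$, we have $b_T\ge(1-\delta)b$.*

For these sets, $\lambda\ge c\ln d/\gamma^2$ and $\alpha/\lambda=O(\gamma)$. Call a cell regular if both $|n_x-\lambda|$ and $|D_x-\lambda f(x)|$ are at most $\gamma^{3/4}\lambda$. By Bernstein's inequality, a cell is irregular with probability at most $4d^{-c/\sqrt\gamma}$. Markov's inequality and a union bound over at most $d^3$ sets show that, with high probability, each set has at most a fraction $\gamma^2$ of irregular cells.

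In a regular cell, $D_x/m_x=f(x)+O(\gamma^{3/4})$. Convexity gives $\beta(D_x/m_x)\ge\beta(f(x))-O(\gamma^{3/4})|f(x)|$. Since $\mathbb E|f|\le\sqrt{2b}$ and $b\ge\gamma$,
$$b_T\ge b-O(\gamma^{3/4}\sqrt b)-O(\gamma^2)\ge(1-\delta)b .$$

**Comparison.** Assume (E1)–(E3). By (3) and (9),
$$F_\alpha(S)\ge\omega:=\frac{L_S-A_Sb-\delta\ln d}{n+A_S}.$$
As $A_S/n=O(\gamma)$ and $\ln d/n=O(\gamma^2)$, we have $(1-2\delta)I\le\omega\le(1+\delta)I$. In particular, $S$ beats the empty set, whose score is zero. By (10), it beats any other $T$ for which
$$G_T+\delta\ln d<(L_S-L_T)+A_T(\omega+b_T)-A_S(\omega+b).\tag{11}$$
We verify (11) in three cases.

1. Let $T\not\supseteq S$. By (8), $A_S(\omega+b)\le(1+\delta)(1-\varepsilon/4)n\gamma$. The right side of (11) is therefore at least $\varepsilon n\gamma/8+\frac152^{|T|}\ln d$. The left side is at most $(\frac152^{|T|}+O(1))\ln d$, and $n\gamma/\ln d\to\infty$.

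2. Let $T\supsetneq S$ with $j\le3$, so that $L_T=L_S$. Put $q=(2^{|T|}-2^{|S|})/2$, which is at least $j$ and at least $2^{|T|}/4$. The left side is at most $(1+8\delta)q\ln d$. By (E3), the right side is at least
$$(1-2\delta)\,2\gamma\,(A_T-A_S)=(1-2\delta)(1+\varepsilon/2)\,q\ln d,$$
which is larger.

3. Let $T\supsetneq S$ with $j\ge4$. Then $A_S\le A_T/16$, so the right side is at least $\frac34A_TI\ge\frac3{16}2^{|T|}\ln d$. Since $j\le2^{|T|}/8$ and $\delta\le1/40$, the left side is below $0.17\cdot2^{|T|}\ln d$.

Thus $S$ is the unique maximizer. □

### 6.4 Proof of Theorem 3.2

Let $n_0$ be a large absolute constant. For $n\le n_0$, the claim follows from (6) when $\gamma_0$ is small and $k_0$ is large. Let $n>n_0$, and suppose that recovery has probability at least $2/3$ in both the weak and the strong model.

Let $t_1$ refer to the set $\{1\}$, and let $t,N,\lambda,v$ refer to $[k]$, each set with its own pseudocount. Put $\Delta=\max(t_1^2-t^2,0)$. These numbers are deterministic and are the same in both models. For $t_1\ge t$ and $|z|\le3/4$, integrating $\varphi'$ gives
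$$z^2\Delta/2\le\varphi(t_1z)-\varphi(tz)\le2z^2\Delta.$$
For $t_1<t$, the middle expression is nonpositive.

By Properties 1 and 2, (4) and Markov's inequality, the following bounds hold together with probability at least $0.9$ in each model:

- In both models, $R(\{1\})\lesssim t_1^2/n$ and $\bar y^2+(\bar z-\mu)^2\lesssim1/n$.
- In the weak model, $R([k])\ge cv-Ct^2/n$.
- In the strong model, $R([k])\lesssim t^2\gamma+v$.

Each model therefore has a sample on which these bounds hold and recovery occurs.

In the weak model $\bar z^2\lesssim\gamma+1/n$. Using (5) and $t_1^2\le\Delta+t^2$, recovery implies
$$v\lesssim(\gamma+1/n)\Delta+t^2/n.$$
In the strong model $\bar z\in[1/4,3/4]$, and recovery implies
$$\Delta\lesssim t^2\gamma+v+(\Delta+t^2)/n.$$
For large $n_0$, this and (4) give $\Delta\lesssim(1+\lambda\gamma)v$. Substituting into the inequality for the weak model and dividing by $v$, we obtain
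$$1\lesssim\lambda\gamma^2+\gamma+1/n+1/N.$$
The last three terms are as small as we wish, by the choice of $\gamma_0$, $n_0$ and $k_0$. Hence $n\gamma^2/2^k=\lambda\gamma^2$ exceeds a positive absolute constant. □

### 6.5 Proof of Theorem 3.3

Let $h$ and $r$ be constants, chosen below. Put $S=[k-h]$ and $f(x)=\theta\prod_{j\in S}x_j$ with $\theta^2=3\gamma$. The parents $X_2,\dots,X_{r+1}$ have mean $1/2$, and all other features are uniform. The model is balanced because $X_1$ is uniform. By (1), each parent contributes at least $3\theta^2/8\ge\gamma$.

Let $N$ and $\lambda$ refer to $S$, and put $\lambda_x=np(x)\le(3/2)^r\lambda$. The assumed range of $n$ forces $\gamma\le c$. Taking the constant $c$ of the theorem small in terms of $h$ and $r$ thus ensures $\theta\le1/2$ and $\theta^2(1+\lambda_x)\le1$.

**The parent set.** We have $\mathbb E[D_x^2\mid n_x]\le n_x+\theta^2n_x^2$. Counting empty cells as zero, this gives $\mathbb E[D_x^2/n_x]\le2$ and $\mathbb ED_x^2\le2\lambda_x$. Cauchy–Schwarz then gives $\mathbb E[D_x^2/\sqrt{n_x}]\le2\sqrt{\lambda_x}$. Put
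$$\sigma=\sum_x\sqrt{p(x)/N}=\big(\sqrt{3/8}+\sqrt{1/8}\big)^r<0.97^r.$$
By Markov's inequality, with probability at least $0.95$,
$$\sum_x\frac{D_x^2}{n_x}\le120N,\qquad\sum_x\frac{D_x^2}{\sqrt{n_x}}\le120\,\sigma\sqrt{nN},\qquad\sum_xD_x^2\le120n.$$
By (1) and (3), $F_\alpha(S)\le\sum_xD_x^2/(Mm_x)$. The product $Mm_x$ is at least each of $nn_x$, $\alpha\sqrt{nNn_x}$ and $\alpha^2N$. So, for all $\alpha\ge0$,
$$F_\alpha(S)\le120\min\{1/\lambda,\ \sigma/\alpha,\ \lambda/\alpha^2\}.\tag{12}$$

**Irrelevant sets.** For $j_0\le j\le k$, fix a set $T_j$ of $j$ features outside $S$, and put $\ell_j=n/2^j\ge1$. The target has conditional mean zero in each cell of $T_j$. As in Property 2(iii), $F_\alpha(T_j)\ge(V-t^2\bar y^2)/2$.

The exceptional probabilities in Property 1(ii) sum to $O(2^{-j_0})$, and $\bar y^2\le100/n$ with probability at least $0.99$. Take $j_0$ to be a large absolute constant. By (4), with probability at least $0.95$,
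$$F_\alpha(T_j)\ge c_1\frac{\ell_j}{(\ell_j+2\alpha)^2}\qquad\text{for all }\alpha\ge0\text{ and }j_0\le j\le k,$$
where $c_1>0$ is absolute.

**Comparison.** In each range of $\alpha$, one of these scores exceeds (12).

- If $\alpha\le\ell_k$, then $F_\alpha(T_k)\ge c_12^h/(9\lambda)$. This suffices for large $h$.
- If $\ell_k<\alpha\le\ell_{j_0}$, choose $j$ with $\alpha\le\ell_j<2\alpha$. Then $F_\alpha(T_j)\ge c_1/(16\alpha)$. This suffices for large $r$.
- If $\alpha>\ell_{j_0}$, then $F_\alpha(T_{j_0})\ge c_12^{k-h-j_0}\lambda/(9\alpha^2)$. This suffices for large $k_0$, which we also take greater than $h+r$. □

### 6.6 Proof of Theorem 3.4

Let $P$ be the model and $U$ the uniform distribution. Let $g_T(s)$ be the mutual information between $X_T$ and $Y$ under $(1-s)P+sU$. Define $\hat g_T$ in the same way from the empirical distribution $\hat P$. These functions are jointly smooth in $s\in[0,1]$ and in the distribution, as long as the distribution is strictly positive.

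With $s=4\alpha/(n+4\alpha)$, the scores of $\{1\}$, $\{2\}$ and $\{1,3\}$ are $\hat g_1(s)$, $\hat g_2(s)$ and $\hat g_{13}(2s/(1+s))$. By the law of large numbers, it suffices to consider $\hat P$ in a fixed small neighbourhood of $P$.

**Small $s$.** At $\theta=0$, the covariance of $X_j$ and $Y$ under the mixture is $s(1-s)\mathbb E[X_j]/4$. Thus $g_1(0)=g_1'(0)=0$, and Pinsker's inequality gives $g_1''(0)>0$. Fix $s_0\in(0,1/3]$ such that $g_1''>0$ on $[0,2s_0]$ for all sufficiently small $\theta\ge0$. For small $\theta>0$,
$$g_1'(0)=\mathbb E_U\ln\frac{P(y\mid x_1)}{P(y)}-\mathrm I(X_1;Y)=\frac\theta{15}+O(\theta^2)>0.$$
So $g_1$ is convex on $[0,2s_0]$, with a derivative bounded away from zero.

Since $X_3$ is uniform and independent of $(X_1,Y)$, we have $g_{13}=g_1$. For $\hat P$ close to $P$, both $\hat g_1'$ and $\hat g_{13}'$ are therefore within ten percent of $g_1'$ on this interval. Also $\hat g_{13}(0)\ge\hat g_1(0)$, by monotonicity of mutual information. For $s\le s_0$ we have $2s/(1+s)\ge3s/2$, and convexity gives
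$$\hat g_{13}\Big(\frac{2s}{1+s}\Big)-\hat g_1(s)\ge\big(0.9\cdot\tfrac32-1.1\big)\big(g_1(s)-g_1(0)\big)\ge0.$$

**Large $s$.** At $\theta=0$, the smoothed law of $(X_1,Y)$ is obtained from that of $(X_2,Y)$ by replacing $X_2$ with a fair sign with probability $1/2$. Convexity of mutual information in the channel gives $g_1\le g_2/2$. Pinsker's inequality gives $g_2(s)\ge cs^2(1-s)^2$.

For every distribution, $g_j$ and $g_j'$ vanish at $s=1$. Hence $(g_2-g_1)/(1-s)^2$ extends to $s=1$ as a jointly continuous function of $s$ and the distribution. At $\theta=0$ it is at least $cs_0^2/2$ on $[s_0,1]$. By compactness it stays positive for small $\theta$ and for $\hat P$ close to $P$. So $\{2\}$ beats $\{1\}$ for every $s\in[s_0,1)$. □

### 6.7 Proof of Theorem 4.1

We use the following consequence of [6, Theorem 3.3] and decoupling [10]. Let $\xi_1,\dots,\xi_n$ be iid, and let $h$ be a bounded symmetric kernel with $\mathbb Eh(a,\xi_1)=0$ for all $a$. For $u>0$, except with probability $Ce^{-u}$,
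$$\Big|\sum_{i\ne i'}h(\xi_i,\xi_{i'})\Big|\lesssim n\sqrt{u\,\mathbb Eh^2}+nu\|h\|_{L^2\to L^2}+u^{3/2}\sqrt{n\sup_a\mathbb Eh(a,\xi_1)^2}+u^2\|h\|_\infty .$$

The first term of $Q(T)$ is the U-statistic with kernel $yy'\mathbf 1[x=x']/p(x)$. Its Hoeffding decomposition is
$$w_T+\frac2n\sum_{i=1}^n\big(Y_if_T(X_{i,T})-w_T\big)+E_T,\qquad w_T=\mathbb Ef_T^2,$$
where $f_T=\mathbb E[Y\mid X_T]$ and $E_T$ is a degenerate U-statistic.

The original kernel is that of the orthogonal projection onto the functions $y\psi(x)$. The kernel $h$ of $E_T$ therefore has operator norm at most one. Each of $\mathbb Eh^2$, $\sup_a\mathbb Eh(a,\xi_1)^2$ and $\|h\|_\infty$ is $O(\Lambda)$. So $|E_T|\lesssim\sqrt\Lambda\,u/n$, except with probability $Ce^{-u}$, whenever $u\ge1$ and $\sqrt\Lambda\,u\le n$.

Take $u$ to be a large multiple of $k\ln d$. A union bound shows that, with probability at least $1-1/(2d)$, we have $|E_T|\le\gamma/(10k)$ for all $|T|\le k$.

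If $T\supsetneq S$, then $f_T=f$, and
$$Q(S)-Q(T)\ge\frac{\gamma}{4k}-\frac{\gamma}{5k}>0.$$

If $T\not\supseteq S$, then (1) gives $\Delta_T:=w_S-w_T=\mathbb E(f-f_T)^2\ge3\gamma/4$. The bounded variable $Y(f-f_T)$ has both mean and second moment equal to $\Delta_T$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2d)$, the linear terms of $S$ and $T$ differ by at most $\Delta_T/4$ for all such $T$. Then
$$Q(S)-Q(T)\ge\tfrac34\Delta_T-\tfrac\gamma5-\tfrac\gamma4>0.\qquad\square$$
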